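# Tight trade-offs between running time and approximation ratio for the Distance Critical Node Problem over trees and bounded tree-width graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximability of the Distance Critical Node Problem with unit pair weights. Our algorithms accept any non-increasing distance function and arbitrary cancellation costs. They apply to trees with arbitrary edge weights and to bounded tree-width graphs with polynomially bounded integer edge weights. We give a quasi-polynomial approximation scheme and, for $(\log n)^6\le r\le n$, an $r$-approximation in time $n^{O(\log n/\log r)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for $r=n^\varepsilon$ and for $r=(\log n)^a$ with $a\ge6$. Unless FPT = W[1], no polynomial time algorithm has ratio $n^{\alpha(n)}$ for a computable $\alpha$ decreasing to zero. The lower bounds use the threshold distance function, with the threshold in the input, and unit edge weights. They hold over trees with cancellation costs in $\{1,2\}$ and over graphs of tree-width two with unit costs.

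**Keywords:** Critical Node Problem, Shortest paths, Tree-width, Dynamic Programming, Approximation algorithms.

## 1 Introduction

The Critical Node Problem (CNP) asks which nodes to delete from a graph, within a budget, so that few node pairs remain connected [4]. In many networks a long connection is worth little or nothing. The Distance Critical Node Problem (D-CNP) of Veremyev, Prokopyev and Pasiliao [20] accounts for this by weighting each pair according to its distance.

We are given an undirected graph $G=(V,E)$ with $n$ nodes, positive integer *edge weights* $w_{uv}$, positive integer *cancellation costs* $k_v$ and a budget $K$. We are also given a non-negative, non-increasing *distance function* $f$ with $f(\infty)=0$. For $S\subseteq V$, let $d(u,v)$ denote the distance in $G-S$. The problem is

$$\min\ \mathrm{obj}(S)=\sum_{\{u,v\}\subseteq V\setminus S} f(d(u,v))\qquad\text{subject to}\qquad \sum_{v\in S}k_v\le K, \tag{1}$$

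where the sum runs over pairs of distinct nodes. All pair weights are thus equal to one. We denote the optimal value by OPT. An *$r$-approximation* returns a set $S$ that respects the budget and has $\mathrm{obj}(S)\le r\cdot\mathrm{OPT}$.

The pairwise connectivity CNP, where $f$ is constant on finite distances, is polynomially solvable over trees [8] and graphs of bounded tree-width [1]. Knop, Melissinos and Vasilakis [13] gave an approximation scheme for it that is fixed-parameter tractable in the tree-width. Aringhieri, Grosso, Hosteins and Scatamacchia [3] studied the D-CNP over special graph classes for three families of functions:

- *Class 1*: $f(d)=1$ if $d\le l$, and $0$ otherwise;
- *Class 2*: $f(d)=M-d$ for finite $d$, with $M$ large;
- *Class 3*: $f(d)=p^d$ with $0<p<1$.

Their algorithms for Class 1 over trees and series-parallel graphs are polynomial only for fixed $l$. Over trees, they also give pseudopolynomial and polynomial algorithms for cases of Class 2, and an algorithm with an additive error bound for Class 3. Each algorithm relies on the particular form of $f$, and they ask how much extends to bounded tree-width. For $f(d)=1/d$, Gaspers and Lau [10] gave a subexponential exact algorithm over unweighted trees. Integer programming methods and heuristics have also been developed for Class 1 [2, 19]. We know of no multiplicative guarantee for general $f$, even over trees.

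We determine what a polynomial time algorithm can guarantee when $f$ is part of the input. The algorithms need the following condition.

> **(W)** The graph is a forest, or its edge weights are bounded by a fixed polynomial in $n$.

Our results are as follows.

1. Under (W) and for bounded tree-width, ratio $r$ is achievable in time $n^{O(\log n/\log r)}$ whenever $(\log n)^6\le r\le n$ (Theorem 2). Hence ratio $n^\varepsilon$ is achievable in polynomial time for every fixed $\varepsilon>0$.
2. Under the same conditions, ratio $1+\varepsilon$ is achievable in quasi-polynomial time (Theorem 3).
3. For Class 1, polynomial time allows no constant or polylogarithmic ratio unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), the running time in item 1 is optimal, up to a constant in the exponent, for $r=n^\varepsilon$ and $r=(\log n)^a$ (Theorem 1). This holds with unit edge weights, over trees with costs in $\{1,2\}$ and over graphs of tree-width two with unit costs.

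Under these hypotheses, the D-CNP over trees therefore has a quasi-polynomial approximation scheme but no polynomial time constant-factor approximation. Similar behaviour is known for dense constraint satisfaction problems [17]. Here it arises without any PCP machinery.

The usual way to shrink a dynamic program is to round its counters at every step, as in [13, 15]. For the D-CNP a state must describe a whole distribution of distances. In polynomial time it can be stored only coarsely, and the errors multiply along the decomposition. We avoid this by merging all pending conditions into a single price per node. The merged condition is a surrogate constraint in the sense of Glover [11], and the key step is to show that suitable multipliers exist (Proposition 6). Bamas, Li and Rohwedder [5] obtain trade-offs of a similar shape, by LP rounding, for dynamic programs with a given list of packing constraints. Our constraints depend on the solution, and we use no LP.

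Logarithms are in base 2. We set $f(0)=f(1)$. An evaluation of $f$, or an arithmetic operation on its values, counts as one step.

Section 2 proves the lower bounds. Section 3 develops the matching algorithm, and Section 4 the approximation scheme. Section 5 lists the questions that remain.

## 2 Lower bounds for the D-CNP with Class 1 distance function

We consider two families of instances, both with unit edge weights and with $l$ in the input:

- $\mathcal F_1$: trees with $k_v\in\{1,2\}$;
- $\mathcal F_2$: graphs of tree-width at most two with $k_v=1$.

### 2.1 Reduction from Multicoloured Clique

An instance of Multicoloured Clique is a graph whose nodes $(i,a)$ have a colour $i\in\{1,\dots,\kappa\}$ and an index $a\in\{1,\dots,N\}$. It asks for a clique with one node of each colour, and it is W[1]-hard for parameter $\kappa$ [7]. We assume that $\kappa\ge3$, that edges join distinct colours, and that every two colours are joined by some edge. Let $m$ be the number of edges. For an integer $\rho\ge2$, set

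$$\Delta=4m,\qquad x(i,a)=\Delta(iN+a),\qquad l=2\Delta(\kappa+1)N,$$
$$\Lambda=\max\{\rho^\kappa,\,8\kappa^3N^3\},\qquad Z=\Lambda^{33}\rho^\kappa .$$

Note that $2\le x(i,a)\le l/2$, $l\le\Lambda$ and $m\le\Lambda/48$. We build a tree in two steps.

**The core.** Create a node $o$. For each pair of colours, joined by $\mu$ edges say, create a path $o,y_1,z_1,\dots,y_\mu,z_\mu$. Attach to each $z_j$ a new node, called a *head*, so that the $\mu$ heads correspond to the $\mu$ edges. The path and its heads form a *gadget*. The core has $3m+1$ nodes, so any two heads are at distance less than $\Delta$.

**The brooms.** A *broom of length $x$ and size $s$* at a head is a path of $x-1$ new nodes hanging from the head, with $s$ leaves attached to its last node. Its leaves are at distance $x$ from the head. For each head and each end $(i,a)$ of its edge, attach:

- a *near bundle* of $\Lambda^9$ brooms of length $x(i,a)$ and size $\Lambda^5\rho^{\,i}$;
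- a *far bundle* of $\Lambda^9$ brooms of length $l+1-x(i,a)$ and size $\Lambda^{10}\rho^{\,\kappa-i}$.

Their leaves are called *near* and *far* leaves. All other nodes are called *thin*.

The nodes $z_j$ have cost 2, all other nodes have cost 1, and $K=m-\binom\kappa2$. This gives an instance in $\mathcal F_1$.

To obtain an instance in $\mathcal F_2$, replace each $z_j$ by two non-adjacent copies of cost 1 with the same neighbours. Every block of the new graph is an edge, a $K_{2,2}$ or a $K_{2,3}$, so its tree-width is at most two.

In both instances there are at most $4m+1+4m\Lambda^9l\le\Lambda^{11}$ thin nodes. There are at most $2m\Lambda^{15}\le\Lambda^{16}$ near leaves and at most $2m\Lambda^{20}\le\Lambda^{21}/24$ far leaves. Hence $\Lambda\le n\le\Lambda^{21}$.

**Proposition 1:** In both instances, $\mathrm{OPT}\le\kappa^4Z/\rho$ if a multicoloured clique exists, and $\mathrm{OPT}\ge Z/4$ otherwise.

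*Proof.* Take a near leaf created for $(i,a)$ and a far leaf created for $(j,b)$. If their heads are at distance $e$, the two leaves are at distance

$$l+1+e+x(i,a)-x(j,b),\qquad 0\le e<\Delta. \tag{2}$$

The two bundles containing them span $Z\rho^{\,i-j}$ pairs of leaves.

Suppose that a clique exists. Delete all heads except those of its $\binom\kappa2$ edges, which costs $K$. We count the pairs left within distance $l$.

- At most $\Lambda^{11}n\le\Lambda^{32}$ pairs contain a thin node.
- At most $\Lambda^{32}$ pairs consist of two near leaves.
- Far leaves of different brooms are more than $l$ apart. So at most $\Lambda^{11}n\le\Lambda^{32}$ pairs consist of two far leaves.
- A near leaf and a far leaf are connected only if their heads survive. By (2), they are within distance $l$ only if $x(i,a)<x(j,b)$. The surviving heads use one node of each colour, so this forces $i<j$. There are at most $\kappa^2(\kappa-1)^2$ such pairs of bundles, and each contributes at most $Z/\rho$.

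Since $3\Lambda^{32}\le Z/\rho$, the total is at most $\kappa^4Z/\rho$.

Conversely, let $S$ be feasible for the tree, with $\mathrm{obj}(S)<Z/4$. Say that two heads *disagree* if their edges have ends $(i,a)$ and $(i,b)$ with $a<b$.

Suppose that two such heads survive and are connected. Since $|S|\le K\le\Lambda^9/2$, at least half of the brooms of each bundle avoid $S$. By (2), the near leaves for $(i,a)$ at the first head are within distance $l$ of the far leaves for $(i,b)$ at the second, provided their brooms avoid $S$. This gives at least $Z/4$ pairs, a contradiction. So disagreeing heads are never connected in $G-S$.

Now consider one gadget on its own, including $o$, and attach a dummy leaf to each of its $\mu$ heads. Deleting a node $v$ from a forest adds at most $\deg(v)-1$ components, and here $\deg(v)-1\le k_v$, with $\deg(o)=1$. Any two heads of the gadget disagree, so $S$ puts the dummies in $\mu$ different components. Therefore $S$ spends at least $\mu-1$ on the nodes of the gadget other than $o$.

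These lower bounds add up to $K$. Hence all of them are tight and $o\notin S$. Each gadget then splits into exactly $\mu$ components, each containing a dummy. In particular, one head of each gadget is connected to $o$. No two of these heads disagree, so their edges form a multicoloured clique.

Finally, let $S'$ be feasible for the instance in $\mathcal F_2$. Define $S$ in the tree by deleting $z_j$ when both of its copies lie in $S'$, and by following $S'$ on the other nodes. Then $S$ is feasible. The tree minus $S$ is isomorphic to a subgraph of the second graph minus $S'$, so $\mathrm{obj}(S)\le\mathrm{obj}(S')$. The lower bound $Z/4$ carries over. □

### 2.2 Results

We use the following consequence of ETH [12]: for some $s>0$, 3-colourability of graphs with $\nu$ nodes cannot be decided in time $O(2^{s\nu})$.

**Theorem 1:** The following statements hold for the D-CNP with Class 1 distance function, over each of $\mathcal F_1$ and $\mathcal F_2$.

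(a) Unless FPT = W[1], there is no polynomial time $n^{\alpha(n)}$-approximation for any computable non-increasing function $\alpha$ tending to $0$.

(b) Under ETH, there is a constant $c>0$ with two properties. For every fixed $\varepsilon\in(0,c]$, there is no $n^\varepsilon$-approximation in time $O(n^{c/\varepsilon})$. For every fixed $a\ge1$, there is no $(\log n)^a$-approximation in time $O\big(n^{c\log n/(a\log\log n)}\big)$.

*Proof.* By Proposition 1, an approximation with ratio below $\rho/(4\kappa^4)$ decides the clique instance. First take $\rho=\lceil N^{1/\kappa}\rceil$. If $N$ exceeds a computable function of $\kappa$, then $\Lambda=8\kappa^3N^3$ and

$$N\le n\le N^{64},\qquad \frac{\rho}{4\kappa^4}>N^{1/(2\kappa)}\ge n^{1/(128\kappa)}. \tag{3}$$

(a) Pad the colour classes with isolated nodes until (3) holds and $\alpha(N)\le1/(128\kappa)$. The approximation algorithm then yields a fixed-parameter algorithm for Multicoloured Clique.

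(b) Given a graph with $\nu$ nodes, split them into $\kappa$ groups of size at most $\lceil\nu/\kappa\rceil$. Let colour class $i$ consist of the 3-colourings of group $i$, padded to size $N=3^{\lceil\nu/\kappa\rceil}$. Join colourings of two different groups when their union is proper. A multicoloured clique exists exactly when the graph is 3-colourable. Below, $\nu$ is large and the constants in $O(\cdot)$ are absolute.

For ratio $n^\varepsilon$, assume $c\le1/384$ and take $\kappa=\lfloor1/(128\varepsilon)\rfloor$. By (3), the ratio suffices to decide the instance. The construction takes time $2^{O(\varepsilon\nu)}$, and the algorithm takes time $O(N^{64c/\varepsilon})=2^{O(c\nu)}$.

For ratio $(\log n)^a$, take instead

$$\kappa=\big\lceil\sqrt{\nu/(a\log\nu)}\,\big\rceil,\qquad \rho=\kappa^{\lceil2a\rceil+5}.$$

Then $\sqrt\nu\le\log n=O(\sqrt{a\nu\log\nu})$, and so $\log n\le\kappa^2$. Hence $\rho/(4\kappa^4)>\kappa^{2a}\ge(\log n)^a$, and the ratio again suffices. The construction takes time $2^{o(\nu)}$. The logarithm of the algorithm's running time is $O\big(c(\log n)^2/(a\log\log n)\big)=O(c\nu)$.

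For small enough $c$, both cases contradict ETH. □

**Remark 1:** A graph of tree-width two can be completed to a 2-tree, which is two-terminal series-parallel. Giving the added edges weight $l+1$ leaves the objective unchanged. Theorem 1 thus also covers the series-parallel setting of [3] when $l$ is part of the input.

### 2.3 Unbounded tree-width and large edge weights

The two assumptions made by our algorithms cannot simply be dropped.

**Remark 2:** With unit weights, unit costs and $l=1$, we have $\mathrm{OPT}=0$ exactly when $G$ has a vertex cover of size at most $K$. Deciding this is NP-complete over planar graphs [9]. A minor-closed class of unbounded tree-width contains all planar graphs [18]. Over such a class, no polynomial time algorithm has a finite ratio unless P = NP.

**Proposition 2:** If edge weights and cancellation costs are encoded in binary, it is NP-hard to approximate the D-CNP with Class 1 distance function within $n^{1/5}$ over graphs of tree-width two.

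*Proof.* Take a Knapsack instance with $\nu$ items, weights $w'_i$, profits $p'_i$, capacity $K$ and target profit $Z'$. Create nodes $v_0,\dots,v_\nu$. Join $v_{i-1}$ to $v_i$ by an edge of weight $2+p'_i$, and also by two unit edges through a new node of cost $w'_i$.

Let $x=2\nu+Z'+1$ and $l=2x-1$. Attach $\nu^2$ leaves to $v_0$ by unit edges, and $\nu^4$ leaves to $v_\nu$ by edges of weight $x$. All costs not yet specified are $K+1$.

Feasible sets correspond to feasible Knapsack solutions. For a solution of profit $P$, the two groups of leaves are at distance $1+2\nu+P+x$, which exceeds $l$ exactly when $P\ge Z'$. Two leaves at $v_\nu$ are always more than $l$ apart. So $\mathrm{OPT}=O(\nu^5)$ for a "Yes" instance and $\mathrm{OPT}\ge\nu^6$ otherwise, while $n=\Theta(\nu^4)$. □

## 3 D-CNP over graphs with bounded tree-width

From now on, $f$ and the cancellation costs are arbitrary, $G$ has tree-width at most $\tau$ (with $\tau\ge1$), and (W) holds. By (W), we can compute a set $D\ni0$ of $n^{O(1)}$ integers that contains every finite distance of every graph $G-S$. For a forest we take its own distances. Otherwise we take $\{0,\dots,n\max w_{uv}\}$.

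We repeatedly use the following fact, which follows from summation by parts.

> **(M)** Let $X$ and $Y$ be finite multisets in $[0,\infty]$. Suppose that, for every finite $z$, the multiset $X$ has at most $\alpha$ times as many elements in $[0,z]$ as $Y$. Then $\sum_{x\in X}g(x)\le\alpha\sum_{y\in Y}g(y)$ for every non-negative, non-increasing $g$ with $g(\infty)=0$.

### 3.1 Decomposition and dynamic programming

A tree decomposition of width at most $2\tau+1$ can be found in time $2^{O(\tau)}n$ [14]. In polynomial time it can be turned into a rooted binary one of width $O(\tau)$ and depth $O(\log n)$ [6]. We write $B_t$ for the node set of bag $t$.

A node is *owned* by the highest bag containing it. We replace each bag by a path of bags that adds its owned nodes one at a time. Then:

- every bag owns at most one node and has at most $b=O(\tau)$ nodes;
- every path from the root to a leaf has at most $h=O(\tau\log n)$ bags;
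- there are $n^{O(1)}$ bags.

Let $V_t$ be the set of nodes owned by $t$ or its descendants. The usual separation property reads as follows.

> **(S)** If $c$ is a child of $t$, then $V_c\cap B_t=\emptyset$, and every path from $V_c$ to a node outside $V_c$ meets $B_t\cap B_c$.

Both of our algorithms assign a *label* to each bag, subject to *rules*. The label of $t$ always specifies the set $B_t^-\subseteq B_t$ of surviving nodes and a symmetric function $\delta:B_t^-\times B_t^-\to D\cup\{\infty\}$. The first rule is common to both algorithms.

> **(R0)** In each bag, $\delta$ vanishes on the diagonal, satisfies the triangle inequality, and has $\delta(u,v)\le w_{uv}$ on edges. A bag and its parent agree on which common nodes survive and on the values of $\delta$ between them.

A labelling that obeys all rules is *valid*. It defines a set $S$ of deleted nodes, and $d$ denotes the distance in $G-S$. For any $S$, the choice $\delta=d$ obeys (R0).

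**Proposition 3:** Under (R0), $\delta(u,v)\le d(u,v)$ for all surviving nodes $u,v$ that share a bag.

*Proof.* Join two surviving nodes whenever they share a bag. The resulting graph is chordal, contains $G-S$, and has each of its cliques inside a bag. It suffices to show that $\delta(v_0,v_j)\le\sum_i\delta(v_{i-1},v_i)$ for every path $v_0,\dots,v_j$ of this graph with adjacent ends.

For $j\le2$, all nodes lie in one bag and the triangle inequality applies. For $j\ge3$, the cycle $v_0,\dots,v_j,v_0$ has a chord. Apply induction to the subpath spanned by the chord, and then to the path that uses the chord in its place. □

Each bag will also pay a non-negative *charge*.

**Proposition 4:** Suppose that every bag has at most $Q$ labels. Suppose that its rules and charge depend only on its own label and those of its children, and can be evaluated in time $Q^{O(1)}$. Then, in time $(Qn/\eta)^{O(1)}$, we can find a valid labelling that respects the budget and whose total charge is at most $1+\eta$ times the minimum over such labellings.

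*Proof.* Let $J$ be the number of bags. Guess the largest single charge $Y$ in an optimal labelling, among at most $JQ^3$ candidates, and forbid larger charges. If $Y>0$, round every charge up to a multiple of $\eta Y/J$. This adds at most $\eta Y$ to the total, and rounded totals take $O(J^2/\eta)$ values.

Traverse the decomposition from the leaves to the root. For each bag $t$, label and rounded total, compute the least cost of $S\cap V_t$ over valid labellings of the subtree of $t$, by trying all entries of the children. At the root, choose the least total whose cost is at most $K$ and backtrack. Return the best labelling over all guesses. □

### 3.2 Distance profiles

Fix $S$. For a surviving node $s$ owned by $t$, let $U_s=V_t\setminus(S\cup\{s\})$. Every node lies in at most $h$ of these sets. Define

$$N_s(z)=|\{v\in U_s:\ d(s,v)\le z\}|,\qquad z\in D .$$

Any non-decreasing function $P:D\to\mathbb Z_{\ge0}$ describes a multiset $X\subseteq D$ having $P(z)$ elements of value at most $z$. Put

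$$\Phi(P)=\sum_{x\in X}f(x)+\sum_{x\in X}\sum_{y\in X}f(x+y).$$

Applying (M) to each summation gives, for $\alpha\ge1$,

$$P\le\alpha P'\ \Longrightarrow\ \Phi(P)\le\alpha^2\,\Phi(P'). \tag{4}$$

**Proposition 5:** $\mathrm{obj}(S)\le\sum_{s\notin S}\Phi(N_s)\le(2h+2)\,\mathrm{obj}(S)$.

*Proof.* Take a shortest path in $G-S$ between distinct nodes $u$ and $v$. The bags that meet it form a subtree. The highest of them owns a node $s$ of the path, and all other nodes of the path lie in $U_s$. So $f(d(u,v))$ appears in $\Phi(N_s)$: in the first sum if $s\in\{u,v\}$, and in the second otherwise. This proves the left inequality.

For the right inequality, each pair $\{s,v\}$ appears at most once in the first sums, so these total at most $\mathrm{obj}(S)$. The diagonal terms satisfy $f(2d(s,v))\le f(d(s,v))$ and obey the same bound. Finally, an ordered pair $(u,v)$ with $u\ne v$ appears for at most $h$ nodes $s$. Each time it contributes $f(d(u,s)+d(s,v))\le f(d(u,v))$. □

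It is therefore enough to guess a coarse upper bound on each $N_s$. The difficulty is to verify the guesses. A node may count towards $h$ of them, and a label has no room for $h$ separate profiles.

### 3.3 Labels and rules

Fix an integer $\rho$ with $2\le\rho\le n$, and put

$$q=\lceil\log_\rho n\rceil,\qquad C=2\rho h(q+1).$$

Besides $B_t^-$ and $\delta$, the label of $t$ contains:

- if $t$ owns a surviving node $s$, a non-decreasing *profile* $P_s:D\to\{0,1,\rho,\dots,\rho^q\}$ and a *multiplier* $\lambda_s\in\{\rho^q,\rho^{q+1},\dots,\rho^{2q+1}\}$;
- for each $x\in B_t^-$, a non-increasing *tariff* $\pi_{t,x}:D\to\{0,1,\rho,\dots,\rho^{2q+1},\infty\}$;
- an integer $\sigma_t$ with $0\le\sigma_t\le(q+1)n\rho^{2q+1}$.

We use the conventions $\pi_{t,x}(\infty)=0$ and $\lambda_s/0=\infty$. A surviving node $v$ owned by $t$ pays

$$\mathrm{price}(v)=\max_{x\in B_t^-}\pi_{t,x}(\delta(x,v)).$$

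The intention is that $s$ demands $\lambda_s/P_s(z)$ from each node of $U_s$ at distance $z$. The tariffs carry only the largest demand down the decomposition, and $\sigma_t$ adds up the prices paid.

In the first two rules, $c$ ranges over the children of $t$, $y$ over $B_t^-\cap B_c^-$, and $z,z'$ over $D$.

> **(R1)** If $x\in B_t^-$ and $\delta(x,y)+z\le z'$, then $\pi_{c,y}(z)\ge\pi_{t,x}(z')$.
>
> **(R2)** If $t$ owns a surviving node $s$ and $\delta(s,y)+z\le z'$, then $\pi_{c,y}(z)\ge\lambda_s/P_s(z')$.
>
> **(R3)** $\sigma_t$ equals the sum of $\sigma_c$ over the children $c$ of $t$, plus $\mathrm{price}(s)$ if $t$ owns a surviving node $s$.
>
> **(R4)** If $t$ owns a surviving node $s$, then $\sum_c\sigma_c\le C\lambda_s$.

The charge of $t$ is $\Phi(P_s)$ if it owns a surviving node $s$, and $0$ otherwise. Given (R3), rule (R4) says that

$$\sum_{v\in U_s}\mathrm{price}(v)\le C\lambda_s. \tag{5}$$

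The prices in (5) also reflect the demands of nodes other than $s$. The multipliers must be balanced so that these demands do not overwhelm any single inequality.

**Proposition 6:** Every $S\subseteq V$ is defined by a valid labelling with $P_s\le\rho N_s$ for all $s\notin S$.

*Proof.* Take $\delta=d$. Let $P_s(z)$ be the least element of $\{0,1,\rho,\dots,\rho^q\}$ that is at least $N_s(z)$. Then $P_s\le\rho N_s$.

Define $a_s(v)=1/P_s(d(s,v))$ if $v\in U_s$ and $d(s,v)<\infty$, and $a_s(v)=0$ otherwise. The denominator is positive because $v$ itself is counted. At most $\rho^j$ nodes $v\in U_s$ have $P_s(d(s,v))=\rho^j$, since the farthest of them counts them all. Hence

$$\sum_v a_s(v)\le q+1. \tag{6}$$

*Multipliers.* Let $A$ be the matrix, indexed by surviving nodes, with entries

$$A_{s,s'}=\sum_{v\in U_s}a_{s'}(v).$$

Each node lies in at most $h$ sets $U_s$. By (6), every column of $A$ therefore sums to at most $H=h(q+1)$. Consider

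$$\mu=\sum_{j\ge0}\Big(\frac{A}{2H}\Big)^j\mathbf 1 .$$

The $j$-th term is non-negative and has $\ell_1$-norm at most $2^{-j}n$. So the series converges, $1\le\mu_s\le2n\le\rho^{q+1}$, and

$$A\mu=2H(\mu-\mathbf 1)\le2H\mu .$$

Round each $\mu_s$ up to a power of $\rho$ and multiply it by $\rho^q$. The resulting vector $\lambda$ has entries in the permitted range and satisfies

$$A\lambda\le2\rho H\lambda=C\lambda. \tag{7}$$

*Tariffs.* Let $\pi_{t,x}(z)$ be the maximum of $\lambda_s/P_s(z')$ over all surviving $s$ owned by a proper ancestor of $t$ and all $z'\in D$ with $d(s,x)+z\le z'$. An empty maximum is $0$. This function is non-increasing and takes permitted values. Rule (R2) holds by definition, and (R1) follows from the triangle inequality.

*Prices.* Let $t$ own a surviving node $v$. Every term $\lambda_s/P_s(z')$ contributing to $\mathrm{price}(v)$ has $v\in U_s$ and $z'\ge d(s,x)+d(x,v)\ge d(s,v)$ for some $x\in B_t^-$. Since $P_s$ is non-decreasing, the term is at most $\lambda_sa_s(v)$. Thus

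$$\mathrm{price}(v)\le\sum_{s'}\lambda_{s'}a_{s'}(v).$$

Define $\sigma_t$ by (R3). By (6), it lies in the permitted range. Summing the last inequality over $v\in U_s$ gives $(A\lambda)_s$ on the right. So (7) implies (5), and (R4) holds. □

**Proposition 7:** Every valid labelling satisfies $N_s\le CP_s$ for all $s\notin S$.

*Proof.* Let $v\in U_s$ with $d(s,v)<\infty$, and put $\gamma=\lambda_s/P_s(d(s,v))$. Consider the path of bags from the owner of $s$ down to the owner of $v$. We claim that every bag $c$ on it, after the first, has a node $y\in B_c^-$ with

$$\pi_{c,y}(d(y,v))\ge\gamma .$$

Let $t$ be the parent of $c$. If $t$ owns $s$, put $x=s$. Otherwise let $x\in B_t^-$ be the node given by induction. In both cases $d(x,v)$ is finite. By (S), a shortest path from $v$ to $x$ contains a node $y\in B_t^-\cap B_c^-$. Proposition 3 gives

$$\delta(x,y)+d(y,v)\le d(x,v).$$

Apply (R2) in the first case and (R1) in the second, with $z=d(y,v)$ and $z'=d(x,v)$. This proves the claim.

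At the owner of $v$ we have $\delta(y,v)\le d(y,v)$, and tariffs are non-increasing. Hence $\mathrm{price}(v)\ge\gamma$.

Now fix $z\in D$. Each of the $N_s(z)$ nodes of $U_s$ within distance $z$ of $s$ pays at least $\lambda_s/P_s(z)$. If $P_s(z)=0$, there is no such node, because all $\sigma_t$ are finite. Otherwise (5) gives $N_s(z)\lambda_s/P_s(z)\le C\lambda_s$. □

### 3.4 Results

**Theorem 2:** Consider the D-CNP under (W), over graphs of tree-width at most $\tau$, with arbitrary distance function and cancellation costs. For every integer $\rho\in[2,n]$, there is an $O(\tau^3\rho^4\log^5n)$-approximation in time $n^{O(\tau^2+\tau\log n/\log\rho)}$.

For fixed $\tau$ and $(\log n)^6\le r\le n$, there is consequently an $r$-approximation in time $n^{O(\log n/\log r)}$.

*Proof.* A monotone function on $D$ with $O(q)$ possible values is determined by $O(q)$ breakpoints. Also $\rho^{2q+1}\le n^5$. So each bag has $n^{O(b^2+bq)}$ labels, and Proposition 4 with $\eta=1$ runs within the stated time.

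By Propositions 5 and 6 and by (4), an optimal set has a valid labelling of total charge at most $\rho^2(2h+2)\,\mathrm{OPT}$. Let $S$ be the set defined by the labelling found. Propositions 5 and 7 and (4) give

$$\mathrm{obj}(S)\le\sum_{s\notin S}\Phi(N_s)\le C^2\sum_{s\notin S}\Phi(P_s)\le2C^2\rho^2(2h+2)\,\mathrm{OPT}.$$

The ratio is $O(\rho^4h^3q^2)=O(\tau^3\rho^4\log^5n)$.

For the second statement take $\rho=\lfloor r^{1/25}\rfloor$. The ratio is $O(r^{4/25+5/6})$. Since $4/25+5/6<1$, this is at most $r$ once $n$ exceeds a constant depending on $\tau$. Smaller instances are solved by enumeration. □

## 4 A quasi-polynomial approximation scheme

To reach ratio $1+\varepsilon$ we need the joint distribution of the distances to the nodes of a bag. We store a small weighted sample of it. The assumptions, decomposition and rule (R0) of Section 3.1 remain in force.

### 4.1 Sketches of distance vectors

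Let $X$ be a multiset of vectors in $[0,\infty]^B$, with $|B|\le b$. For $\theta\in\mathbb R^B$, let $X(\theta)$ be the number of $\xi\in X$ such that $\xi_x\le\theta_x$ for at least one $x\in B$. We write $X\preceq\alpha Y$ if $X(\theta)\le\alpha Y(\theta)$ for all $\theta$. This relation is preserved by unions of multisets. Define

$$\Psi(X,Y)=\sum_{\xi\in X}\sum_{\zeta\in Y}f\Big(\min_{x\in B}(\xi_x+\zeta_x)\Big),$$

where an empty minimum is $\infty$.

Fix $\zeta$ and a finite $z$. The number of $\xi\in X$ for which the minimum is at most $z$ equals $X(\theta)$, with $\theta_x=\max\{z-\zeta_x,-1\}$. Applying (M) to each argument gives

$$X\preceq\alpha X',\quad Y\preceq\alpha Y'\ \Longrightarrow\ \Psi(X,Y)\le\alpha^2\,\Psi(X',Y'). \tag{8}$$

The next statement is an application of sensitivity sampling [16].

**Proposition 8:** Let $0<\eta\le1/2$. There is a bound $m_0=O(b^2\eta^{-2}\log^2n)$ with the following property. From every multiset $X$ of at most $n$ vectors one can choose at most $m_0$ elements and give them integer multiplicities at most $n$, so that the resulting multiset $M$ satisfies

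$$(1-\eta)X(\theta)\le M(\theta)\le(1+\eta)X(\theta)\qquad\text{for all }\theta .$$

*Proof.* The case $B=\emptyset$ is trivial. Otherwise sort $X$ by each coordinate, breaking ties arbitrarily. Let the *rank* of an element be its earliest position in any of these orders. Put

$$R=\lceil6\eta^{-2}(b\ln(n+1)+2)\rceil,\qquad \omega(\xi)=\lceil\mathrm{rank}(\xi)/R\rceil .$$

Choose each $\xi$ independently with probability $1/\omega(\xi)$, and give it multiplicity $\omega(\xi)$.

The set $I$ of elements counted by $X(\theta)$ is a union of prefixes, one from each order. There are at most $(n+1)^b$ such sets, and every element of $I$ has rank at most $|I|$. The expectation of $M(\theta)$ is $|I|$. Elements with $\omega=1$ are always chosen, and the other elements of $I$ have $\omega\le2|I|/R$.

By the Chernoff bound, $M(\theta)$ deviates from $|I|$ by more than $\eta|I|$ with probability at most $2e^{-\eta^2R/6}$. The sum of these probabilities over all $I$ is at most $2e^{-2}<1/2$.

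At most $b$ elements share a rank, so the expected number of chosen elements is at most $Rb(1+\ln n)$. By Markov's inequality, twice this bound is exceeded with probability at most $1/2$. Some outcome therefore has both required properties. □

### 4.2 Labels and rules

Besides $B_t^-$ and $\delta$, the label of $t$ now contains a *sketch* $M_t$. This is a list of at most $m_0$ vectors in $(D\cup\{\infty\})^{B_t^-}$, each with an integer multiplicity at most $n$.

For a child $c$ of $t$, the *lift* of a vector $\xi$ indexed by $B_c^-$ is the vector with coordinates

$$\min_{y\in B_t^-\cap B_c^-}\big(\xi_y+\delta(y,x)\big),\qquad x\in B_t^- .$$

Lifting preserves $\preceq$. Indeed, the lift of a multiset $X$ takes at $\theta$ the value $X(\theta')$. Here $\theta'_y=\max_x(\theta_x-\delta(y,x))$ for $y\in B_t^-\cap B_c^-$, and $\theta'_y=-1$ for the other $y$.

If $t$ owns a surviving node $s$, let $Y^0$ consist of the single vector $(\delta(s,x))_{x\in B_t^-}$. Otherwise let $Y^0$ be empty. Let $Y^1$ and $Y^2$ be the lifts of the children's sketches, empty for a missing child. With $\beta=(1+\eta)/(1-\eta)$, the only rule besides (R0) is

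$$Y^0\cup Y^1\cup Y^2\preceq\beta M_t . \tag{9}$$

The charge of $t$ is $\sum_{i<j}\Psi(Y^i,Y^j)$.

### 4.3 Results

**Theorem 3:** Consider the D-CNP under (W), over graphs of tree-width at most $\tau$, with arbitrary distance function and cancellation costs. For every $\varepsilon\in(0,1]$, there is a deterministic $(1+\varepsilon)$-approximation in time $n^{O(\tau^5\varepsilon^{-2}\log^4n)}$.

*Proof.* Take $\eta=\varepsilon/(18h)$. For a set $S$ and a bag $t$, let $X_t$ be the multiset of the vectors $(d(v,x))_{x\in B_t^-}$ for $v\in V_t\setminus S$. Split it into $X^0,X^1,X^2$, according to whether $v$ is owned by $t$ or lies in $V_c$ for the first or second child $c$.

By (S), every path between nodes of different parts meets $B_t$. Each pair of nodes falls into different parts at exactly one bag, the lowest common ancestor of their owners. Therefore

$$\mathrm{obj}(S)=\sum_t\sum_{i<j}\Psi(X^i,X^j), \tag{10}$$

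where the parts refer to bag $t$. Also by (S), when $\delta=d$ the part belonging to a child $c$ is exactly the lift of $X_c$.

Let $S$ be optimal. Take $\delta=d$, and obtain each $M_t$ from $X_t$ by Proposition 8. Then $Y^i\preceq(1+\eta)X^i$ for each $i$, and $X_t\preceq(1-\eta)^{-1}M_t$. So (9) holds. By (8) and (10), the total charge is at most $(1+\eta)^2\,\mathrm{OPT}$.

Conversely, take any valid labelling, and let $S$ be the set it defines. Proposition 3 gives $\delta\le d$, and decreasing coordinates can only increase the counts. Hence $X^0\preceq Y^0$, and the part of $X_t$ belonging to a child $c$ is $\preceq$ the lift of $X_c$.

By (9) and induction, $X_t\preceq\beta^jM_t$, where $j$ is the largest number of bags on a downward path from $t$. In particular $X^i\preceq\beta^hY^i$ at every bag. By (8) and (10), $\mathrm{obj}(S)$ is at most $\beta^{2h}$ times the total charge.

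Since $\beta\le e^{3\eta}$, Proposition 4 returns a feasible set with ratio at most

$$\beta^{2h}(1+\eta)^3\le e^{9h\eta}=e^{\varepsilon/2}\le1+\varepsilon .$$

To check (9), it suffices to let each $\theta_x$ range over $-1$ and the finite coordinates that occur. This gives at most $(3m_0+2)^b$ vectors $\theta$. Each bag has $n^{O(bm_0)}$ labels, and $bm_0=O(\tau^5\varepsilon^{-2}\log^4n)$. □

The scheme remains quasi-polynomial when the tree-width is polylogarithmic. Table 1 collects the bounds for fixed tree-width.

| Ratio | Time achieved, for any $f$, under (W) | Time needed under ETH, for Class 1 over $\mathcal F_1$ or $\mathcal F_2$ |
|---|---|---|
| $n^\varepsilon$, small fixed $\varepsilon$ | $n^{O(1/\varepsilon)}$ | $n^{\Omega(1/\varepsilon)}$ |
| $(\log n)^a$, fixed $a\ge6$ | $n^{O(\log n/(a\log\log n))}$ | $n^{\Omega(\log n/(a\log\log n))}$ |
| $1+\varepsilon$ | $n^{O(\varepsilon^{-2}\log^4n)}$ | $n^{\Omega(\log n/\log\log n)}$ |

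Table 1: Approximability of the D-CNP with unit pair weights over graphs of bounded tree-width.

## 5 Conclusions

Over trees, and over bounded tree-width graphs with polynomially bounded edge weights, the D-CNP with unit pair weights can be approximated without using any property of $f$ beyond monotonicity. Polynomial time gives every fixed power of $n$ as a ratio, and quasi-polynomial time gives $1+\varepsilon$. For the threshold function, the running times for polynomial ratios and for ratios $(\log n)^a$ with $a\ge6$ are optimal under ETH, up to a constant in the exponent.

Three questions remain open. First, our lower bounds need either two cancellation costs or tree-width two, so they do not cover trees with unit costs. Second, they rely on the sharp drop of the threshold function, and functions such as $1/d$ may allow much better polynomial time ratios. Third, for ratio $1+\varepsilon$ the exponents in the last row of Table 1 do not match.
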